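# How Many Simulations Does a Kernel Density Likelihood Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An intractable likelihood can be replaced inside a Markov chain by a kernel density estimate built from $m$ simulations and evaluated at all $n$ observations. Existing guarantees for the resulting posterior require the estimated log likelihood to be accurate, and ask for $m\asymp n^{9/4}$ to obtain $\sqrt n$-concentration with univariate data. We determine what is actually required. For regular, well-specified models on the $d$-dimensional torus, bandwidth $h$ and $m\ge n$, the Bayes posterior is recovered in every problem if and only if
$$\sqrt n\,h^2\to0,\qquad \frac{nh^d}{1+mh^d}\to0,\qquad \frac{n^{3/2}h^d}{(1+mh^d)^2}\to0 .$$
In particular, any $m\gg n$ suffices in dimensions one and two, and the density estimate need not be consistent. As the bandwidth shrinks, the posterior can be correct, then incorrect, and then correct again. We also give the sharp condition under misspecification and the leading bias when the conditions fail. Finally, for well-specified univariate models, $m=2n$ simulations recover the Bayes posterior if the estimated likelihood is squared.

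## 1 Introduction

Many statistical models are easy to simulate and hard to evaluate. One of the most direct routes to Bayesian inference in such models is due to Turner and Sederberg (2014): at each proposed parameter value, simulate a batch of pseudo-observations, smooth them into a kernel density estimate (KDE), and use this estimate as the density of the data. The method needs no summary statistics and applies to any simulator of independent observations. Its user must choose the size $m$ of the batch and the bandwidth $h$.

Frazier, Knoblauch and Drovandi (2024) studied this choice as part of a general theory of Gibbs measures with estimated losses. They identified the distribution that the algorithm implicitly targets, and bounded its distance from the intended posterior by the bias and variance of the estimated loss. For the KDE, the resulting requirement is much more than linear in $n$, which led them to question the feasibility of the method.

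However, the implicit target averages the estimated likelihood over the simulations, and this average may be accurate even if every single estimate is poor. We therefore ask how poor the density estimate can be before the posterior changes, and answer with necessary and sufficient conditions. Apart from smoothing, the only source of error is that several observations can be explained by the same pseudo-observation, in which case they count once. In a well-specified model, the bias this causes cancels to every order in $n/m$, apart from terms that carry a factor $1/(mh^d)$. Establishing this cancellation is the main technical step.

## 2 Motivation and Setup

We observe independent $y_1,\dots,y_n$ with density $p_*$ on the torus $\mathcal Y=(\mathbb R/\mathbb Z)^d$. The model is $\{P_\theta:\theta\in\Theta\}$ with densities $p_\theta$, and the prior density is $\pi$. We write $\ell_n(\theta)=\sum_i\log p_\theta(y_i)$, and $\pi(\theta\mid y_{1:n})$ for the Bayes posterior. Like Frazier et al. (2024, Lemma 2), we work with smooth densities bounded away from zero. The torus allows this without boundary corrections.

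### 2.1 The Implicit Target

For a kernel $k$, put $k_h(v)=h^{-d}k(v/h)$. Given $U_{1:m}\overset{\rm iid}{\sim}P_\theta$, the KDE and its mean are
$$\hat p(y)=\frac1m\sum_{j=1}^mk_h(y-U_j),\qquad q_\theta=k_h*p_\theta .$$
A pseudo-marginal sampler (Andrieu and Roberts, 2009) with loss $-\sum_i\log\hat p(y_i)$ and learning rate $\omega>0$ has the target
$$\overline\pi_\omega(\theta)\propto\pi(\theta)Z_\omega(\theta),\qquad Z_\omega(\theta)=\mathbb E_\theta\prod_{i=1}^n\hat p(y_i)^\omega ,$$
where $\mathbb E_\theta$ integrates over $U_{1:m}$ only. The usual choice is $\omega=1$. We call the target *exact* if
$$\int|\overline\pi_\omega(\theta)-\pi(\theta\mid y_{1:n})|\,\mathrm d\theta\to0\quad\text{in probability.}$$

### 2.2 Existing Guarantees

For $d=1$, Frazier et al. (2024, Section 4.2) ask for $nh^2\to0$ and $n/(mh)\to0$ to obtain exactness, which forces $m\gg n^{3/2}$. For $\sqrt n$-concentration they ask for $m\asymp n^{9/4}$. Their variance calculation treats the $n$ density evaluations as independent. With an independent batch for each observation one simply has $Z_1(\theta)=\prod_iq_\theta(y_i)$ for every $m$, so the sharing of the batch is what has to be understood.

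A later version of that paper (Frazier et al., 2026) obtains concentration with $m\gtrsim n$ for $\beta$-divergences and kernel scores, and constructs an exact sampler from unbiased gradient estimates. Lu, Lee and Nicholls (2026) prove convergence in total variation for unbiased loss estimates when $m\gg n^2$, or when $m\gg n^{3/2}$ after debiasing. These results do not settle our problem, since the KDE loss is biased and can be infinite. Lee, Tiberi and Zanella (2019) remove the bias caused by sharing draws across a product of expectations by changing the estimator.

In econometrics, the KDE likelihood is maximised with the draws held fixed (Fermanian and Salanié, 2004; Kristensen and Shin, 2012). That estimator has a simulation bias of order $1/(mh^d)$; see also Kristensen and Salanié (2017). Armstrong et al. (2015) study the additional variance caused by shared draws. Averaging over the draws gives a different object, and its bias turns out to have a different order.

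### 2.3 Motivating Example

With two observations,
$$Z_1(\theta)=\Big(1-\frac1m\Big)q_\theta(y_1)q_\theta(y_2)+\frac1m\int k_h(y_1-u)k_h(y_2-u)p_\theta(u)\,\mathrm du .$$
In the second term, one pseudo-observation explains both data points, and $p_\theta$ appears only once. Write $\bar k=k*k$ and $y_2=y_1+hv$. The share of this term is approximately $\bar k(v)/\{\bar k(v)+mh^dp_\theta(y_1)\}$. This suggests that the effect of sharing is governed by
$$G(t)=\int_{\{\bar k>0\}}\frac{\bar k(v)}{\bar k(v)+t}\,\mathrm dv,\qquad t\ge0 .$$
A calculation with pairs cannot establish this. When $m$ is close to $n$, the terms involving three or more observations are, in absolute value, much larger than the effect we need to detect.

## 3 A Sharp Asymptotic Theory

We address three questions:

1. Where is $\overline\pi_1$ centred?
2. For which $m$ and $h$ is it exact?
3. Can the learning rate compensate for a smaller batch?

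These are answered by Theorems 1, 2 and 3 respectively. All proofs are in the Appendix.

### 3.1 Preliminaries

The sequences $m=m(n)$ and $h=h(n)\to0$ are deterministic. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and use $\lesssim$ and $\asymp$ for bounds up to constants. The symbol $\nabla$ denotes differentiation in $\theta$, and $\Delta_y$ is the Laplacian in $y$. The symbols $\mathbb E_*$, $O_p$ and $o_p$ refer to the data.

**Assumption 1.** The kernel $k$ is a Lipschitz probability density supported in the unit ball, with $k(-v)=k(v)$ and $\int vv^\top k(v)\,\mathrm dv=\mu_2I$.

**Assumption 2.** The set $\Theta\subset\mathbb R^{d_\theta}$ is compact and convex, and:

1. $p_\theta(y)$ is positive and four times continuously differentiable in $(\theta,y)$ on a neighbourhood of $\Theta\times\mathcal Y$, and $p_*$ is positive and continuous;
2. $\int p_*\log p_\theta$ has a unique maximiser $\theta_*$, which is interior, and $\mathsf H=-\int p_*\nabla^2\log p_{\theta_*}$ is positive definite;
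3. $\pi$ is continuous and $\pi(\theta_*)>0$.

Assumption 1 covers the Epanechnikov kernel, and is in force throughout. Assumption 2 ensures that the Bayes posterior is asymptotically $\mathcal N(\hat\theta_n,n^{-1}\mathsf H^{-1})$, where $\hat\theta_n$ maximises $\ell_n$. A *problem* is a model, prior and data density satisfying Assumption 2. It is *well specified* if $p_*=p_{\theta_*}$. We write $s_\theta=\nabla\log p_\theta$ and $s=s_{\theta_*}$.

### 3.2 Location of the Implicit Target

Define
$$\delta_n=\frac{nh^d}{1+mh^d},\qquad e_n=\begin{cases}\delta_n/(1+mh^d)&\text{in a well-specified problem,}\\ \delta_n&\text{otherwise,}\end{cases}$$
and $r_n=n^{-1/2}+h^2+e_n$. The quantity $\delta_n\asymp\min\{nh^d,n/m\}$ measures the fraction of observations that share a pseudo-observation. The effects of smoothing and of sharing are described by
$$\beta=\frac{\mu_2}2\int p_*\,\nabla\Big(\frac{\Delta_yp_\theta}{p_\theta}\Big)\Big|_{\theta=\theta_*},\qquad b_n=-\frac{nh^d}2\int p_*^2\,s\,G(mh^dp_{\theta_*}).$$

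**Theorem 1.** *Suppose that $m\ge n$ and $\delta_n\to0$. In any problem, put $\tilde\theta_n=\hat\theta_n+\mathsf H^{-1}(h^2\beta+b_n)$.*

*(i) If $\sqrt n\,r_n$ is bounded, then*
$$\int\big(1+\sqrt n\|\theta-\tilde\theta_n\|\big)\,\big|\overline\pi_1(\theta)-\mathcal N(\theta;\tilde\theta_n,n^{-1}\mathsf H^{-1})\big|\,\mathrm d\theta=o_p(1).$$

*(ii) If $\sqrt n\,r_n\to\infty$, then for every $\kappa>0$ the $\overline\pi_1$-probability of $\{\|\theta-\tilde\theta_n\|>\kappa r_n\}$ is $o_p(1)$.*

To interpret $b_n$, suppose that $mh^d\to\infty$. Since $G(t)=t^{-1}-\|\bar k\|_2^2t^{-2}+O(t^{-3})$,
$$b_n=-\frac n{2m}\int\frac{p_*^2}{p_{\theta_*}}s+\frac{n\|\bar k\|_2^2}{2m^2h^d}\int\frac{p_*^2}{p_{\theta_*}^2}s+O\Big(\frac n{m^3h^{2d}}\Big).\tag{1}$$
The first term is $n/(2m)$ times the gradient of $\chi^2(p_*\,\|\,p_\theta)$ at $\theta_*$. Under misspecification, sharing therefore moves the posterior towards a worse $\chi^2$ fit. In a well-specified problem this term vanishes, and Theorem 1 shows that no bias of order $(n/m)^2$, $(n/m)^3$ and so on takes its place. As $G$ is bounded, (1) also shows that $b_n=O(e_n)$ in all cases.

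### 3.3 Necessary and Sufficient Conditions

**Theorem 2.** *Suppose that $m\ge n$.*

*(i) The target $\overline\pi_1$ is exact in every well-specified problem if and only if*
$$\sqrt n\,h^2\to0,\qquad\frac{nh^d}{1+mh^d}\to0,\qquad\frac{n^{3/2}h^d}{(1+mh^d)^2}\to0.\tag{2}$$

*(ii) It is exact in every problem if and only if*
$$\sqrt n\,h^2\to0,\qquad\frac{n^{3/2}h^d}{1+mh^d}\to0.\tag{3}$$

*Under the respective conditions, the mean of $\overline\pi_1$ is $\hat\theta_n+o_p(n^{-1/2})$.*

The three conditions in (2) control the smoothing bias, the posterior variance and the sharing bias. They are already necessary within the von Mises family. The restriction $m\ge n$ ensures that $Z_1>0$. Little is lost by it, since the proof also shows that $\overline\pi_1$ cannot be exact in that family if $\limsup m/n<1$.

### 3.4 Linear Budgets and the Learning Rate

When $m$ is proportional to $n$ and the KDE is consistent, the second condition in (2) fails. For univariate data we can identify the limit in this case too, for every learning rate.

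**Theorem 3.** *Let $d=1$, $\omega>0$, $m/n\to\lambda\in(0,\infty)$ and $n^{-1/2}\log n\ll h\ll n^{-1/4}$. In every well-specified problem,*
$$\int\big(1+\sqrt n\|\theta-\hat\theta_n\|\big)\,\Big|\overline\pi_\omega(\theta)-\mathcal N\Big(\theta;\hat\theta_n,\Big(\frac1{\omega n}+\frac1m\Big)\mathsf H^{-1}\Big)\Big|\,\mathrm d\theta=o_p(1).$$
*Hence $\overline\pi_\omega$ is exact if and only if $1/\omega+1/\lambda=1$.*

For $\omega=1$ the posterior variance is inflated by $1+n/m$, a factor familiar from simulated moment estimators (McFadden, 1989). Here the centre remains efficient. Because the inflation is a known scalar, the choice $\omega=\lambda/(\lambda-1)$ removes it whenever $\lambda>1$. For example, one may take $m=2n$ and $\omega=2$. If $\lambda\le1$, no fixed learning rate removes it.

## 4 Applications

### 4.1 Choosing the Batch Size and Bandwidth

Suppose first that the KDE is consistent, so that $mh^d\to\infty$. Then (2) becomes $h\ll n^{-1/4}$, $m\gg n$ and $m^2h^d\gg n^{3/2}$, while (3) becomes $h\ll n^{-1/4}$ and $m\gg n^{3/2}$. A suitable bandwidth exists precisely when $m$ grows faster than the following thresholds.

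| $d$ | 1, 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Well-specified problems | $n$ | $n^{9/8}$ | $n^{5/4}$ | $n^{11/8}$ | $n^{d/4}$ |
| All problems | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ | $n^{d/4}$ |

For $d=1$ and the customary order $h\asymp m^{-1/5}$, the two thresholds are $n^{5/4}$ and $n^{3/2}$.

Consistency of the KDE is not necessary. If $m\gg n^{3/2}$, then every $h\ll n^{-1/4}$ satisfies (3) in every dimension, however small $mh^d$ is.

For $n\ll m\ll n^{3/2}$, the dependence on $h$ is not monotone. The third condition in (2) fails on the band
$$n^{-3/2}\lesssim h^d\lesssim n^{3/2}/m^2$$
and holds on both sides of it. For instance, let $d=1$, $m\asymp n^{9/8}$ and $h=n^{-a}$. Then (2) holds for $1/4<a<3/4$, fails for $3/4\le a\le3/2$, and holds again for $a>3/2$. Above the band, sharing thins the data almost uniformly. Below it, too few observations are close enough to share.

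### 4.2 Noise of the Likelihood Estimate

A correct target does not make a sampler efficient. The usual criterion for an ordinary pseudo-marginal sampler is that the likelihood estimate has bounded relative variance. This too needs far fewer than $n^{9/4}$ simulations.

**Proposition 1.** *Consider a well-specified problem with $h\ll n^{-1/4}$ and $m\gtrsim nh^{-d}$. Then $\overline\pi_1$ is exact, and for every $K>0$,*
$$\sup_{\|\theta-\theta_*\|\le K/\sqrt n}Z_2(\theta)/Z_1(\theta)^2=O_p(1).$$

For $d=1$, every $m\gg n^{5/4}$ admits such a bandwidth.

## 5 Discussion

The accuracy of an estimated loss and the accuracy of the posterior it induces can be very different. For the KDE, the second is determined by how observations share pseudo-observations. This gives sharp thresholds, which depend on whether the model is well specified, and a correction through the learning rate that requires no estimation.

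Our theorems concern the invariant distribution, and we prove no mixing times. Below the budget of Proposition 1, an ordinary pseudo-marginal chain may be very slow. Correlated samplers (Deligiannidis, Doucet and Pitt, 2018) tolerate more noise and have the same target, so Theorem 2 limits what they can achieve with this estimator. Our proofs also use a compactly supported kernel and densities bounded below. For unbounded sample spaces, the form of $b_n$ suggests that the thresholds will depend on the tails of the model.

# Appendix

Constants $c,C>0$ may change between occurrences, and $n$ is taken sufficiently large. We write $[n]=\{1,\dots,n\}$, $P_\theta f=\int fp_\theta$ and $P_nf=n^{-1}\sum_if(y_i)$, and abbreviate
$$\epsilon=n/m,\qquad\eta=1/(mh^d).$$

## A Technical Lemmas

### A.1 From Expansions to Posteriors

The first lemma is a version of the standard Bernstein–von Mises argument.

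**Lemma 1.** *Let $n^{-1/2}\le r_n\to0$, $v_n=O(r_n)$ and $\alpha_n\to\alpha>0$ be any deterministic sequences. Suppose that, uniformly on $\Theta$,*
$$\Lambda_n(\theta)=\alpha_n\{\ell_n(\theta)-\ell_n(\theta_*)+nv_n^\top(\theta-\theta_*)\}+o_p(1)\,n(\|\theta-\theta_*\|^2+r_n^2).$$
*Then the density proportional to $\pi e^{\Lambda_n}$ satisfies (i) and (ii) of Theorem 1, with centre $\tilde\theta_n=\hat\theta_n+\mathsf H^{-1}v_n$ and covariance $(\alpha_nn\mathsf H)^{-1}$.*

*Proof.* The uniform law of large numbers for $\ell_n/n$ and its Hessian gives
$$\ell_n(\theta)-\ell_n(\theta_*)\le O_p(\sqrt n)\|\theta-\theta_*\|-cn\|\theta-\theta_*\|^2$$
on $\Theta$, with probability tending to one. Thus, with arbitrarily high probability for large $K$, we have $\Lambda_n(\theta)\le-cn\|\theta-\theta_*\|^2$ whenever $\|\theta-\theta_*\|\ge Kr_n$. Inside this ball, with $\|v\|_{\mathsf H}^2=v^\top\mathsf Hv$, Taylor's theorem gives
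$$\Lambda_n(\theta)=\tfrac12\alpha_nn\big\{\|\tilde\theta_n-\theta_*\|_{\mathsf H}^2-\|\theta-\tilde\theta_n\|_{\mathsf H}^2\big\}+o_p(nr_n^2).$$
Part (i) follows by rescaling by $\sqrt n$ and dominated convergence. For (ii), divide $e^{\Lambda_n}$ by $\exp(\frac12\alpha_nn\|\tilde\theta_n-\theta_*\|^2_{\mathsf H})\ge1$. The normalising constant is then at least $r_n^{d_\theta}e^{-o_p(nr_n^2)}$, and the set in (ii) contributes at most $Cr_n^{d_\theta}e^{-c\kappa^2nr_n^2}$ for $\kappa\le1$. ∎

### A.2 Two Representations

For $A,B\subseteq[n]$, define
$$a_i(u)=\frac{k_h(y_i-u)}{q_\theta(y_i)},\qquad c_B(\theta)=P_\theta\prod_{i\in B}a_i,\qquad R_A(\theta)=\mathbb E_\theta\prod_{i\in A}\frac1m\sum_{j=1}^ma_i(U_j).$$
With $R=R_{[n]}$, we have $Z_1(\theta)=R(\theta)\prod_iq_\theta(y_i)$.

Write $i\sim j$ if $i\ne j$ and $y_i,y_j$ are within distance $2h$, and let $D_i$ be the degree of $i$ in this graph. Then $c_{\{i\}}=1$, and $c_B=0$ unless $B$ is a clique. Since $a_i\le Ch^{-d}$, and $\log p_\theta$ and $\log q_\theta$ have bounded derivatives,
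$$c_{B\cup\{i\}}\le Ch^{-d}c_B,\qquad\|\nabla^jc_B\|\le(C|B|)^jc_B\quad(j=1,2).\tag{4}$$
If $y_j=y_i+hv$ with $\|v\|\le2$, then uniformly
$$c_{ij}(\theta)=\frac{\bar k(v)\{1+O(h)\}}{h^dp_\theta(y_i)},\qquad\nabla c_{ij}(\theta)=-c_{ij}(\theta)\{s_\theta(y_i)+O(h)\}.\tag{5}$$

Expanding the product and grouping observations that use the same $U_j$ gives
$$R_A=m^{-|A|}\sum_\sigma(m)_{|\sigma|}\prod_{B\in\sigma}c_B.\tag{6}$$
Here $\sigma$ runs over partitions of $A$, $|\sigma|$ is the number of blocks, and $(m)_j$ is a falling factorial. Such representations are standard for mixtures (Lo, 1984). For $A=[n]$, let $\nu_\theta$ be the distribution on partitions proportional to the summands.

The moment–cumulant formula gives a second representation. The joint cumulant of the averages $m^{-1}\sum_ja_i(U_j)$, $i\in B$, is
$$\zeta_B=m^{1-|B|}\sum_{\sigma\text{ partition of }B}(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{B'\in\sigma}c_{B'}.\tag{7}$$
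As $\zeta_{\{i\}}=1$, the quantity $R_A$ is the sum of $\prod\zeta_B$ over all families of disjoint subsets of $A$ of size at least two. This is a polymer partition function in the sense of Gruber and Kunz (1971).

We use two classical facts about such functions (Penrose, 1967; Scott and Sokal, 2005, Section 2). A *cluster* is a sequence $\Gamma=(B_1,\dots,B_l)$ of sets of size at least two, repetitions allowed, whose intersection graph on $[l]$ is connected. Let $\phi(\Gamma)$ be the sum of $(-1)^{\#\text{edges}}$ over connected spanning subgraphs of this graph. First, $|\phi(\Gamma)|$ is at most the number of its spanning trees. Second, with $V_\Gamma=\bigcup_jB_j$,
$$\log R_A=\sum_{\Gamma:\,V_\Gamma\subseteq A}z_\Gamma,\qquad z_\Gamma=\frac{\phi(\Gamma)}{l!}\prod_{j=1}^l\zeta_{B_j}.\tag{8}$$
This holds as an identity of formal power series, and hence whenever the sum converges absolutely.

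The *order* of $\Gamma$ is $N=\sum_j(|B_j|-1)$. Always $|V_\Gamma|\le N+1$. We call $\Gamma$ *acyclic* if equality holds, and *cyclic* otherwise.

### A.3 A Tree Bound

For a function $f$ of $\theta$, let $[f]=\max_{0\le j\le2}\sup_\theta\|\nabla^jf\|$. For a large constant $C_0$, put $w_{ii}=0$ and
$$w_{ij}=C_0m^{-1}\big(1+h^{-d}\mathbf 1\{i\sim j\}\big),\qquad i\neq j.$$
Then $w_{ij}\le C\eta$ and $\mathbb E_*(w_{ij}\mid y_i)\le C/m$. For a tree $\mathsf t$ and a labelling $x$ of its vertices by elements of $[n]$, not necessarily injective, let $w_{\mathsf t}(x)$ be the product of $w_{x(u)x(v)}$ over its edges $uv$.

**Lemma 2.** *For each $N\ge1$ there are deterministic weights $\lambda_{\mathsf t}\ge0$ on trees with $N$ edges, with sum at most $C^N$, such that for every nonnegative set function $F$,*
$$\sum_{\Gamma\text{ of order }N}[z_\Gamma]F(V_\Gamma)\le\sum_{\mathsf t}\lambda_{\mathsf t}\sum_xw_{\mathsf t}(x)F(\operatorname{range}x).$$

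*Proof.* Fix $i\in B$. The factor $(|\sigma|-1)!$ in (7) counts orderings of the blocks in which the block of $i$ comes first. List each block in increasing order, except that $i$ goes first, and concatenate the lists. The ordered partition is determined by the resulting ordering of $B$ and the positions at which it is cut into blocks.

By (4), $\prod c_{B'}$ is at most the product of $Ch^{-d}\mathbf 1\{j\sim j'\}$ over uncut consecutive pairs $j,j'$. Two derivatives cost a factor $(C|B|)^2$, which can be absorbed into $C_0^{|B|-1}$. Summing over cuts gives
$$[\zeta_B]\le\sum_{\text{orderings of }B\text{ with }i_1=i}w_{i_1i_2}\cdots w_{i_{|B|-1}i_{|B|}}.\tag{9}$$

Now $[z_\Gamma]\le N^2|\phi(\Gamma)|\prod_j[\zeta_{B_j}]/l!$. Bound $|\phi|$ by a sum over spanning trees. Fix $l$, the sizes $n_j=|B_j|$, and a tree on $[l]$ rooted at $1$.

Apply (9) to $B_1$, starting at its least element. Moving away from the root, apply it to each $B_j$, starting at the first element of the parent's ordering that lies in $B_j$, and record the position of that element. Gluing the paths at these positions produces a tree with $N$ edges and a labelling with range $V_\Gamma$. Given the positions, the labelling determines the cluster and all orderings.

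By the weighted Cayley formula, the number of choices of a tree on $[l]$ and of the positions is $n_1(\sum_jn_j)^{l-2}\le(2N)^l$. There are $2^{N-1}$ choices of $l$ and the sizes, and $(2N)^l/l!\le e^{2N}$. The total weight is therefore at most $N^22^Ne^{2N}$. ∎

### A.4 The Effect of Sharing

**Lemma 3.** *Under the conditions of Theorem 1, uniformly on $\Theta$,*
$$\log R(\theta)-\log R(\theta_*)=nb_n^\top(\theta-\theta_*)+o_p(1)\,n(\|\theta-\theta_*\|^2+r_n^2).$$

*Proof.* Passing to subsequences, we may assume that $mh^d\to\tau\in[0,\infty]$.

**Case 1: $\tau<\infty$.** Here $nh^d\to0$ and $e_n\asymp nh^d$. By (6),
$$\nabla\log R=\sum_{|B|\ge2,\ c_B>0}\nu_\theta(B\in\sigma)\nabla\log c_B .$$
There are $O_p(n^3h^{2d})=o_p(ne_n)$ vertices in components of size at least three. By (4), blocks within these components contribute $o_p(ne_n)$, uniformly in $\theta$.

Let $\{i,j\}$ be a component of size two, with $y_j=y_i+hv_{ij}$. Given the partition of the other points, with $l\le n-2$ blocks, the odds that $\{i,j\}$ is a block are $c_{ij}/(m-l-1)$. Moreover, $(m-l-1)h^d\to\tau$ uniformly in $l$. By (5), this component contributes
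$$f_{ij}(\theta)=-s_\theta(y_i)\frac{\bar k(v_{ij})}{\bar k(v_{ij})+\tau p_\theta(y_i)}\qquad(0/0=0),$$
with an error bounded by a function of $v_{ij}$ that is uniformly bounded, supported in $\{\|v\|\le2\}$, and tends to zero pointwise. By dominated convergence, these errors sum to $o_p(n^2h^d)$. Set $f_{ij}=0$ unless $i\sim j$. The number of edges in larger components is also $O_p(n^3h^{2d})$, so uniformly
$$\nabla\log R(\theta)=\sum_{i<j}f_{ij}(\theta)+o_p(ne_n).$$
The sum has Lipschitz constant $O_p(n^2h^d)=o_p(n)$. At $\theta_*$, its mean is $nb_n+o(ne_n)$ and its variance is $O(n^2h^d+n^3h^{2d})=o(n)$. Integrating the gradient proves the claim.

**Case 2: $\tau=\infty$.** Here $\epsilon,\eta\to0$. We have $e_n\asymp\epsilon\eta$ in a well-specified problem, and $e_n\asymp\epsilon$ otherwise.

*Step 1: removing crowded points.* Put $\gamma=(\epsilon+\eta)^{1/2}$, $D=\gamma/\eta\ge\eta^{-1/2}$ and $A=\{i:D_i\le D\}$. Given $y_i$, the degree $D_i$ is dominated by a binomial variable $Y$ with mean $C\epsilon/\eta$. Chernoff's bound gives $\Pr(Y\ge x)\le(C\sqrt\epsilon)^x$ for $x\ge D/2$, so
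$$\chi:=\mathbb E\big[Y\mathbf 1\{Y\ge D/2\}\big]\le(C\sqrt\epsilon)^{D/2}=o(\epsilon^2\eta^2).$$
When a point $i$ is added in (6), it either forms a singleton or joins one of at most $D_i$ blocks. By (4), for any $A'\not\ni i$,
$$1-\epsilon\le R_{A'\cup\{i\}}/R_{A'}\le1+C\eta D_i .$$
Consequently,
$$\sup_\theta|\log R-\log R_A|\le C\sum_{i\notin A}D_i=O_p(n\chi)=o_p(nr_n^2).$$

For $i\in A$ we have $\sum_jw_{ij}\le C\gamma$. Summing the labels in Lemma 2 from the leaves inwards shows that clusters of order $N$ in $A$ have $\sum[z_\Gamma]\le n(C\gamma)^N$. Thus (8) converges, may be differentiated twice, and gives $\sup_\theta\|\nabla^2\log R_A\|=o(n)$. It remains to prove
$$\nabla\log R_A(\theta_*)=nb_n+o_p(nr_n).\tag{10}$$

*Step 2: cyclic clusters.* For these clusters, the labellings in Lemma 2 give the same label to two vertices $v,v'$. If the weight is nonzero, $v$ and $v'$ are not adjacent. Root the tree at an edge containing $v$, and sum the other labels from the leaves inwards. The label of $v'$ is forced and contributes at most $C\eta$. Each of the other $N-2$ vertices contributes at most $C\gamma$. Hence cyclic clusters of order at least three contribute at most
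$$\sum_{N\ge3}C^NN^2\eta\gamma^{N-2}\sum_{i,j}w_{ij}=O_p(n\epsilon\eta\gamma)=o_p(nr_n).$$

The only remaining cyclic clusters are $(\{i,j\},\{i,j\})$, for which $z_\Gamma=-\zeta_{ij}^2/2$ and $\zeta_{ij}=(c_{ij}-1)/m$. Extending their sum to all pairs costs $O_p(n\chi)$. Since $\|\zeta_{ij}\nabla\zeta_{ij}\|\le w_{ij}^2$, the resulting U-statistic has variance $O(n\epsilon\eta^3+n\epsilon^2\eta^2)=o(n)$. Computing its mean from (5) gives, at $\theta_*$,
$$-\sum_{i<j}\zeta_{ij}\nabla\zeta_{ij}=\frac{n\epsilon\eta}2\|\bar k\|_2^2\int\frac{p_*^2}{p_{\theta_*}^2}s+o_p(nr_n).\tag{11}$$

*Step 3: acyclic clusters concentrate.* Let $S_N$ be the sum of $\nabla z_\Gamma(\theta_*)$ over all acyclic clusters of order $N$ in $[n]$. The corresponding labellings are injective, so Lemma 2 gives
$$\mathbb E_*\sum_{\Gamma\text{ acyclic of order }N}[z_\Gamma]\le n(C\epsilon)^N.\tag{12}$$
Let $N_0=\lceil\log(1/\eta)\rceil+1$. Orders above $N_0$ contribute $O_p(n\epsilon^2\eta)=o_p(nr_n)$.

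For $N\le N_0$, condition on the $N+1$ observations in a labelling. Since $N_0\le D/2$, one of them can lie outside $A$ only if it has at least $D/2$ neighbours among the remaining observations. The probability that this happens for any of them is at most $(N+1)\chi$. Dropping the restriction $V_\Gamma\subseteq A$ therefore costs $O_p(n\chi)$, and the acyclic contribution to (10) is $\sum_{N\le N_0}S_N+o_p(nr_n)$.

By the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1), $\mathbb E_*\|S_N-\mathbb E_*S_N\|^2\le\sum_i\mathbb E_*\|S_{N,i}\|^2$, where $S_{N,i}$ collects the terms with $i\in V_\Gamma$. For a tree $\mathsf t$, let $Y_{\mathsf t,i}$ be the sum of $w_{\mathsf t}(x)$ over injective labellings whose range contains $i$. Its mean is at most $(N+1)(C\epsilon)^N$.

To bound its second moment, fix one labelling with range $J$, and condition on $(y_j)_{j\in J}$. Root the second labelling at the vertex labelled $i$, and remove leaves successively. A label in $J$ contributes at most $C\eta$. A label outside $J$ occurs nowhere else, and contributes at most $C/m$ in conditional expectation. Therefore
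$$\mathbb E_*Y_{\mathsf t,i}^2\le(N+1)^2(C\epsilon)^N\{C\epsilon+C(N+1)\eta\}^N .$$
The expression in braces is at most one, because $N_0\eta\to0$. By Lemma 2 and Minkowski's inequality, $\sum_{N\le N_0}S_N$ differs from its mean by $O_p(\sqrt{n\epsilon})=o_p(nr_n)$.

*Step 4: the mean of the acyclic clusters.* In a misspecified problem, (12) bounds the orders $N\ge2$ by $O(n\epsilon^2)=o(nr_n)$. By (5),
$$\mathbb E_*S_1=\binom n2\frac{\mathbb E_*\nabla c_{12}(\theta_*)}m=-\frac{n\epsilon}2\int\frac{p_*^2}{p_{\theta_*}}s+o(n\epsilon).$$
Together with (11) and (1), this proves (10).

Now suppose that $p_*=p_{\theta_*}$. An acyclic cluster has $\sum_j|B_j|=N+l$ and $|V_\Gamma|=N+1$. At most $l-1\le N-1$ of its points lie in more than one set, so there are two points $i,i'$ that each lie in exactly one.

We have $\int a_i(u)q_\theta(y_i)\,\mathrm dy_i=1$ for all $u$. Cumulants of order at least two are multilinear and vanish when one argument is constant. Hence $\int z_\Gamma(\theta)q_\theta(y_i)\,\mathrm dy_i=0$ for every $\theta$, and likewise for $i'$. With $\psi_\theta=1-q_\theta/p_*$, it follows that
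$$\mathbb E_*z_\Gamma(\theta)=\mathbb E_*\big[\psi_\theta(y_i)\psi_\theta(y_{i'})z_\Gamma(\theta)\big].$$
Differentiate at $\theta_*$. Each resulting term retains a factor $\psi_{\theta_*}=O(h^2)$, so $\|\mathbb E_*\nabla z_\Gamma(\theta_*)\|\le Ch^2\mathbb E_*[z_\Gamma]$. By (12),
$$\sum_N\|\mathbb E_*S_N\|=O(n\epsilon h^2)=o(nr_n).$$
The first term of (1) vanishes in this case, so (11) proves (10). ∎

## B Proofs of Main Results

### B.1 Theorem 1

By Taylor expansion of $k_h*p_\theta$ and the law of large numbers, $\sum_i\log\{q_\theta(y_i)/p_\theta(y_i)\}$ has gradient $nh^2\{\beta+o_p(1)\}$ at $\theta_*$. Its Hessian is $O(nh^2)$ on $\Theta$. Combine this with Lemma 3, and apply Lemma 1 to $\Lambda_n=\log Z_1-\log Z_1(\theta_*)$, with $\alpha_n=1$ and $v_n=h^2\beta+b_n$. ∎

### B.2 Theorem 2

Under the respective conditions, $\delta_n\to0$ and $h^2+e_n=o(n^{-1/2})$. Sufficiency and the statement about the mean follow from Theorem 1(i), together with Lemma 1 applied to the Bayes posterior.

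For necessity, consider the two von Mises models
$$p_\theta(y)=\exp\{\theta T(y)-\Psi(\theta)\},\qquad T(y)=\cos(2\pi jy^{(1)}),\qquad j=1,2,$$
where $y^{(1)}$ is the first coordinate. Use the uniform prior on $[-2,2]$, and suppose that $\overline\pi_1$ is exact in both well-specified problems with $\theta_*=1$.

*Step 1: $\delta_n\to0$.* Otherwise, along a subsequence, $nh^d\ge c$ and $m\le Cn$. Since $\bar k$ is continuous and $\bar k(0)>0$, (5) allows us to divide $\mathcal Y$ into $M\asymp h^{-d}$ congruent cubes such that $c_{ii'}\ge ch^{-d}$ for any two observations in the same cube.

Each cube has probability at least $c/n$, and $x\mapsto\{1-(1-x)^n\}/(nx)$ is decreasing. The number of occupied cubes thus has mean at most $(1-2c_1)n$ for some $c_1>0$. Its variance is at most $n$, so it is at most $(1-c_1)n$ with probability tending to one. We work on this event.

Call $\sigma$ *fine* if $|\sigma|\ge(1-c_1/4)n$. A fine partition has at least $(1-c_1/2)n$ singletons. If $N_b$ of them lie in cube $b$, then $\sum_b(N_b-1)_+\ge c_1n/2$. By the Cauchy–Schwarz inequality,
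$$\frac1m\sum_{\text{pairs of singletons}}c_{ii'}\ge\frac c{mh^d}\sum_b(N_b-1)_+^2\ge\frac{cn^2}{mh^dM}\ge cn .$$
Merging two singletons multiplies the weight in (6) by $c_{ii'}/(m-|\sigma|+1)\ge c_{ii'}/m$. The expected number of blocks of size two is therefore at least $cn\,\nu_\theta(\text{fine})$. The number of such blocks never exceeds $n-|\sigma|$, and $n-|\sigma|>c_1n/4$ if $\sigma$ is not fine. Hence
$$\mathbb E_{\nu_\theta}(n-|\sigma|)\ge cn\qquad\text{for all }\theta.\tag{13}$$
If $\limsup m/n<1$ and $Z_1>0$, then (13) holds trivially, because $|\sigma|\le m$.

The term of $Z_1$ indexed by $\sigma$ is $e^{-|\sigma|\Psi(\theta)}$ times a product of Laplace transforms, which are log-convex. Differentiating the logarithm of the sum twice, and discarding a variance, gives
$$(\log Z_1)''\ge-\Psi''\,\mathbb E_{\nu_\theta}|\sigma|.$$
As $\ell_n''=-n\Psi''$, (13) yields $(\log Z_1-\ell_n)''\ge cn$.

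Let $g(t)$ be the log ratio of $\overline\pi_1$ to the Bayes posterior at $\hat\theta_n+t/\sqrt n$. Then $g(t+1)-2g(t)+g(t-1)\ge c$ for all $|t|\le1$. Exactness and asymptotic normality of the Bayes posterior imply that $g\to0$ in Lebesgue measure on $[-2,2]$, in probability. This is a contradiction.

*Step 2: the other conditions in (2).* Theorem 1 now applies. Considering subsequences on which $\sqrt n\,r_n$ is bounded or diverges, we see that exactness forces
$$h^2\beta+b_n=o(r_n).\tag{14}$$
In our two problems, integration by parts gives $\beta=\frac12\mu_2\int\|\nabla_yT\|^2p_*$. This is a positive constant times $j^2$, whereas $b_n$ and $r_n$ do not depend on $j$. Thus $h^2=o(r_n)$ and $b_n=o(r_n)$ separately.

We claim that $|b_n|\asymp e_n$. If $mh^d\to\tau<\infty$ along a subsequence, then
$$\frac{b_n}{nh^d}\to-\frac12\operatorname{Cov}_{p_*}\{T,\;p_*G(\tau p_*)\}<0,$$
because $xG(\tau x)$ is strictly increasing in $x$ and $p_*$ is strictly increasing in $T$. If $mh^d\to\infty$, then (1) gives $b_n/e_n\to-\frac12\|\bar k\|_2^2\Psi'(1)<0$. The claim follows. Hence $h^2+e_n=o(r_n)$, which means $h^2+e_n=o(n^{-1/2})$. This proves (2).

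*Step 3: misspecification.* Exactness in every problem implies (2). This gives (3) along subsequences with $mh^d$ bounded, so suppose that $mh^d\to\infty$. Take the model with $j=2$, and $p_*(y)=1+\frac12\cos(2\pi y^{(1)})$. Then $\theta_*=0$, $p_{\theta_*}=1$ and $\int p_*^2s=1/16$. By (1), $b_n/\delta_n\to-1/32$. Since $h^2=o(n^{-1/2})$, (14) forces $\delta_n=o(n^{-1/2})$. ∎

### B.3 Theorem 3

Here $\epsilon$ is bounded away from zero and infinity, so the cluster expansion is not available. We instead derive an equation for the score by conditioning on all pseudo-observations but one, as is done for mean-field spin systems (Chatterjee, 2007).

Choose $\rho=\rho_n$ with $h+\{\log n/(nh)\}^{1/2}\ll\rho\ll n^{-1/4}$. Then $\eta\ll\rho^2$ and $\log n\ll n\rho^2\ll nh$. Bernstein's inequality on a grid shows that, with probability tending to one,
$$\sup_u\Big|n^{-1}\sum_ik_h(y_i-u)-p_*(u)\Big|\le\rho .$$
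We fix such data. Define $\mathsf Ag(u)=n^{-1}\sum_ik_h(y_i-u)g(y_i)/p_*(y_i)$, and let $\|g\|_{\rm L}$ be the sum of the supremum norm and the Lipschitz constant. Then
$$P_n(g\hat p/p_*)=\frac1m\sum_j\mathsf Ag(U_j),\qquad\|\mathsf Ag-g\|_\infty+\Big|P_ng-\int gp_*\Big|\le C\rho\|g\|_{\rm L}.\tag{15}$$
Since $(\mathsf Ag)^2\le\mathsf A1\cdot\mathsf A(g^2)$, we also have
$$P_\theta(\mathsf Ag)^2\le CP_ng^2,\qquad\|\mathsf Ag\|_\infty^2\le Ch^{-1}P_ng^2.\tag{16}$$
Put $\xi=\hat p/p_*-1$, $\xi_\theta=q_\theta/p_*-1$ and $X=\prod_i\{1+\xi(y_i)\}^\omega$, so that $Z_\omega(\theta)\propto\mathbb E_\theta X$.

*Step 1: a global upper bound.* Let $x=\|\theta-\theta_*\|$. We have $\|\xi_\theta\|_{\rm L}\le C(x+h^2)$ and $\int\xi_\theta p_*=0$. Assumption 2 gives $\chi^2(p_\theta\,\|\,p_*)\ge cx^2$. Hence, by (15),
$$|P_n\xi_\theta|\le C\rho(x+h^2),\qquad P_n\xi_\theta^2\ge cx^2-Ch^4 .$$
For $|g|\le1/2$ and $z\ge0$, we have $\log z\le(1-g)z-1+g+g^2$. Taking $g=t\xi_\theta$ for a small constant $t>0$ gives
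$$\frac{\log X}{\omega n}\le\frac1m\sum_j\mathsf A(1-g)(U_j)-1+P_n(g+g^2).$$
The right side has mean $P_n\xi_\theta-t(1-t)P_n\xi_\theta^2$, and $\mathsf A(1-g)$ has oscillation at most $C(\rho+tx)$. For small enough $t$, Hoeffding's lemma yields
$$\mathbb E_\theta X^a\le\exp(Cn\rho^2-cnx^2),\qquad a=1,2.\tag{17}$$

*Step 2: localisation.* Let $x\le K\rho$, and allow constants to depend on $K$. The functions
$$f_1=\mathsf A1-1,\qquad f_2=\mathsf A(p_*\nabla q_\theta/q_\theta^2)-s_\theta$$
are uniformly $O(\rho)$. Let $\mathcal E$ be the event that
$$\max_i|\xi(y_i)|\le\tfrac12,\qquad P_n\xi^2\le K'\rho^2,\qquad\Big\|\frac1m\sum_jf_a(U_j)-P_\theta f_a\Big\|\le K'\rho^2\quad(a=1,2).$$
For any $K''$, we can choose $K'$ so that $\Pr_\theta(\mathcal E^c)\le e^{-K''n\rho^2}$. Indeed, the first condition fails with probability at most $2ne^{-cnh}$ by Bernstein's inequality, and the third is controlled by Hoeffding's inequality.

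For the second, write
$$S:=\{P_n(\xi-\xi_\theta)^2\}^{1/2}=\sup_{P_ng^2\le1}\Big\{\frac1m\sum_j\mathsf Ag(U_j)-P_\theta\mathsf Ag\Big\}.$$
Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5) bounds such a supremum by $2\mathbb E_\theta S+C(\sqrt{vz/m}+bz/m)$ with probability at least $1-e^{-z}$, where $v$ and $b$ bound the variances and supremum norms of the functions. Here $\mathbb E_\theta S\le C\sqrt\eta$, and (16) gives $v\le C$ and $b\le Ch^{-1/2}$. For $z\asymp n\rho^2$, the bound is $O(\rho)$, as required.

On $\mathcal E$ we have $\log X\ge\omega n(P_n\xi-P_n\xi^2)$ and $P_n\xi=m^{-1}\sum_jf_1(U_j)=O(\rho^2)$. Taking $K''=1$ shows that
$$\mathbb E_\theta X\ge e^{-C_Kn\rho^2}\qquad(x\le K\rho).\tag{18}$$
Use (18) with $K=1$ to bound the normalising constant from below. By (17), we can then fix $K$ so large that $\overline\pi_\omega$ gives mass at most $e^{-n\rho^2}$ to $\{x>K\rho\}$.

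Let $W_\theta$ be the law of $U_{1:m}$ with density $X/\mathbb E_\theta X$ relative to $P_\theta^{\otimes m}$. By the Cauchy–Schwarz inequality, (17) and (18), a large enough $K''$ gives $W_\theta(\mathcal E^c)\le e^{-n\rho^2}$ for all $x\le K\rho$.

*Step 3: the score.* Put $\bar s=m^{-1}\sum_js_\theta(U_j)$. Differentiating under the integral and using exchangeability,
$$m^{-1}\nabla\log Z_\omega(\theta)=\mathbb E_{W_\theta}\bar s=\mathbb E_{W_\theta}\big[\mathbb E_{W_\theta}\{s_\theta(U_1)\mid U_{2:m}\}\big].\tag{19}$$
On $\mathcal E$, we have $\sum_{j\ge2}k_h(y_i-U_j)=m\hat p(y_i)\{1+O(\eta)\}$. The conditional density of $U_1$ is then proportional to $p_\theta e^\varphi$, where
$$\varphi(u)=\omega\sum_i\log\Big\{1+\frac{k_h(y_i-u)}{\sum_{j\ge2}k_h(y_i-U_j)}\Big\}=\omega\epsilon\,\mathsf A(p_*/\hat p)(u)+O(\eta).$$
This function is bounded, and $|\varphi-\omega\epsilon|\le C(\rho+\mathsf A|\xi|)$. By (16), $P_\theta(\varphi-\omega\epsilon)^2=O(\rho^2)$. Since $P_\theta s_\theta=0$, on $\mathcal E$ we obtain
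$$\begin{aligned}\mathbb E_{W_\theta}\{s_\theta(U_1)\mid U_{2:m}\}&=P_\theta(s_\theta\varphi)+O(\rho^2)=\omega\epsilon\,P_n(\nabla q_\theta/\hat p)+O(\rho^2)\\&=\omega\epsilon\Big[P_n\frac{\nabla q_\theta}{q_\theta}-P_n\frac{(\hat p-q_\theta)\nabla q_\theta}{q_\theta^2}\Big]+O(\rho^2)\\&=\omega\epsilon\{n^{-1}\nabla\ell_n(\theta)-\bar s\}+O(\rho^2).\end{aligned}$$
The last line uses (15), the condition on $f_2$, and $\nabla\log q_\theta=s_\theta+O(h^2)$. As $s_\theta$ is bounded, $\mathcal E^c$ contributes $o(\rho^2)$ to (19). Solving (19) gives, uniformly for $x\le K\rho$,
$$\nabla\log Z_\omega(\theta)=\alpha_n\nabla\ell_n(\theta)+O(n\rho^2),\qquad\alpha_n=\frac\omega{1+\omega n/m}.$$
The error is $o(\sqrt n)$.

Define $\Lambda_n$ as $\log Z_\omega-\log Z_\omega(\theta_*)$ on this ball, and as $\alpha_n\{\ell_n-\ell_n(\theta_*)\}$ outside it. Lemma 1 applies with $v_n=0$ and $r_n=n^{-1/2}$. The resulting density is proportional to $\overline\pi_\omega$ on the ball, and both have mass $O_p(e^{-cn\rho^2})$ outside it. Since $(\alpha_nn)^{-1}=(\omega n)^{-1}+m^{-1}$, the theorem follows. ∎

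## C Applications

### C.1 Proposition 1

The hypotheses imply (2), which gives exactness. Put $X_i=\hat p(y_i)/q_\theta(y_i)$ and $g_\theta=m^{-1}\sum_i(a_i-1)$. Then
$$\sum_i(X_i-1)=\sum_jg_\theta(U_j),\qquad P_\theta g_\theta=0,\qquad|g_\theta|\le Cn\eta\le C .$$
For every $u$, we have $\mathbb E_*g_{\theta_*}(u)^2\le C(nh^{-d}+n^2h^4)/m^2\le C/m$. Also $|g_\theta-g_{\theta_*}|\le C\|\theta-\theta_*\|(|g_{\theta_*}|+\epsilon)$. Hence $V=\sup_\theta mP_\theta g_\theta^2=O_p(1)$, where the supremum is over the stated ball. Since $z\le e^{z-1}$,
$$\mathbb E_\theta\prod_iX_i^2\le(P_\theta e^{2g_\theta})^m\le e^{CV}.$$
By the inequalities of Bernstein, Markov and Chebyshev, with probability at least $1/2$ under $\mathbb E_\theta$ we have simultaneously
$$\max_i|X_i-1|\le\tfrac12,\qquad\sum_i(X_i-1)^2\le C,\qquad\Big|\sum_i(X_i-1)\Big|\le3\sqrt V .$$
Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\mathbb E_\theta\prod_iX_i\ge\frac12e^{-C-3\sqrt V}$. The two bounds prove the claim. ∎
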